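\documentclass[10pt]{amsart}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{hyperref}

\numberwithin{equation}{section}
\setlist{itemsep=0.2em,topsep=0.35em}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Risk}{\mathcal R}
\newcommand{\Loss}{\mathcal L}
\newcommand{\ZE}{\mathcal Z_E}
\newcommand{\tmem}{t_{\mathrm{mem}}}
\newcommand{\tgrok}{t_{\mathrm{grok}}^{\mu}}
\DeclareMathOperator{\sgn}{sgn}

\title[Convexity and Delayed Generalization]
{On Convexity and Delayed Generalization in a Two-Mode Gradient Flow}
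\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of a theorem of Amir on grokking with fixed
features. The theorem exhibits gradient flows whose evaluation accuracy
stays at zero for an arbitrarily long time after the training loss has
met its tolerance, and then rises to one within an arbitrarily short
interval. We observe that the score of every example, whatever its
label, is a convex function of the residual of the slow mode. It
therefore vanishes exactly once, and the equation for its zero gives
both the concentration of the crossing times and the continuity of the
accuracy. The proof involves no division into cases and recovers the
full statement with its original constants. The same equation
determines the asymptotic width and the limiting shape of the
transition.
\end{abstract}

\maketitle

\tableofcontents

\section{The crossing-time problem}
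\label{sec:introduction}

The name \emph{grokking} was given by Power et al.~\cite{power} to a
rise in evaluation accuracy which comes long after the training data
have been fitted. Amir~\cite{amir} studies it within the signal-channel
framework of Litman and Guo~\cite{litmanguo}. That study leads to an
explicit family of gradient flows, with one fast and one slow mode, in
which the delay diverges while the duration of the rise tends to zero
\cite[Theorem~12.4]{amir}. The change in population risk during the
rise tends to zero as well \cite[Corollary~12.5]{amir}. These two
statements are the subject of the present note. The operator-theoretic
results of \cite{amir} are neither used nor reproved.

The flow can be solved in closed form, so the substance of the theorem
lies in the following problem.

\begin{problem}[Crossing-time problem]
\label{prob:main}
In the two-mode classification model, show that
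\begin{enumerate}[label=(\roman*)]
\item the margin of each example changes sign exactly once,
\item all the changes of sign occur in one short interval,
\item no set of examples of positive measure changes sign at one time.
\end{enumerate}
\end{problem}

The obstacle is that the margins need not be monotone in time. The
proof in \cite{amir}, which is the only earlier one known to us, treats
the three questions separately. For the first, it distinguishes the two
labels, differentiating the margin for one and studying the variation
of an auxiliary function for the other. For the second, it estimates
the margin on three ranges of time. For the third, it counts the zeros
of the score in the input variable, with one exceptional time.

We work with the score instead of the margin, and with the residual of
the slow mode instead of time. The score is then convex for both
labels, which answers the first question. The other two answers are
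read from the equation for its zero (Theorem~\ref{thm:main}). As a
by-product, we find that the transition is shorter than the interval
of \cite{amir} by an exponential factor
(Proposition~\ref{prop:profile}).

\section{Preliminaries}
\label{sec:background}

We begin with the passage times which measure the delay, and with the
earlier work closest to our subject. We then describe the model of
\cite[Section~12.2]{amir} and solve its equations of motion.

\subsection{Grokking and crossing times}

Consider a binary classifier with labels \(y(z)\in\{-1,1\}\), which
predicts the sign of a score \(F(w(t),z)\). Zero scores are decided by
any fixed measurable rule. We write \(m(t,z)=y(z)F(w(t),z)\) for the
margin, \(\Loss_S(t)\) for the training loss, and \(A_\mu(t)\) for the
probability of a correct prediction under an evaluation law \(\mu\).

\begin{definition}[Passage and crossing times]
For \(\eps>0\) and \(0<\delta<1\), the passage times of
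\cite[Definition~2.1]{amir} are
\[
    \tmem(\eps)=\inf\{t\geq0:\Loss_S(t)\leq\eps\},
    \qquad
    \tgrok(\eps,\delta)=\inf\{t\geq\tmem(\eps):A_\mu(t)\geq1-\delta\}.
\]
An example \(z\) has the \emph{unique crossing time} \(\tau(z)\) if
\(m(t,z)\) has the sign of \(t-\tau(z)\) for all \(t\geq0\).
\end{definition}

Solvable models of grokking go back at least to \v{Z}unkovi\v{c} and
Ilievski~\cite{zunkovic}. Levi, Beck, and Bar-Sinai~\cite{levi} showed
in a linear model that a sharp rise in accuracy can come from applying
a threshold to smoothly decaying errors. Delays are quantified for
ridge regression in \cite{xu} and for a bilinear model in
\cite{gning}. The description of accuracy as a distribution function,
which we take from \cite[Section~12.1]{amir}, also appears for monotone
margins in \cite[Appendix~D]{pracher}. No result of these papers is
needed in our proofs.

\subsection{The two-mode model}

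Let \(a,b>0\) and \(0<\kappa_s<\kappa_f\). For \(w\in\R^2\), the
training outputs and the loss are
\[
    u_1=\sqrt{\kappa_f}\,w_1,
    \qquad
    u_2=\sqrt{\kappa_s}\,w_2,
    \qquad
    \Loss_S=\tfrac12(u_1-a)^2+\tfrac12(u_2-b)^2.
\]
The law \(\mu\) is uniform on \(\ZE=[-2,-1]\cup[1,2]\), the labels are
\(y(z)=\sgn z\), and the score is
\[
    F(w,z)=z\left(\frac{2u_2}{b}-1\right)
    +\frac14\left(1-\frac{u_1}{a}\right).
\]

The flow \(\dot w=-\nabla\Loss_S\), started at \(w(0)=0\), reads
\(\dot u_1=\kappa_f(a-u_1)\) and \(\dot u_2=\kappa_s(b-u_2)\). Put
\[
    x=e^{-\kappa_st}\in(0,1],
    \qquad
    r=\kappa_f/\kappa_s>1.
\]
Then \(u_1=a(1-x^r)\) and \(u_2=b(1-x)\), so that
\begin{align}
    2\Loss_S(t)&=a^2x^{2r}+b^2x^2,
    \label{eq:loss}\\
    F(w(t),z)&=f_z(x):=z(1-2x)+\tfrac14x^r.
    \label{eq:score}
\end{align}

\section{Convexity and delayed generalization}
\label{sec:main}

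We now state Amir's theorem in full and derive it from \eqref{eq:loss}
and \eqref{eq:score}. We then treat the population risk. All limits are
taken as \(\kappa_s\downarrow0\) with the other parameters fixed, so
that \(r\to\infty\).

\subsection{The delay and the transition}

As in \cite{amir}, put
\[
    t_\star=\frac{\log2}{\kappa_s},
    \qquad
    q_s=\tfrac14e^{-\kappa_ft_\star/2}=\tfrac14\,2^{-r/2},
    \qquad
    t_\pm=\frac1{\kappa_s}\log\frac{2}{1\mp q_s}.
\]
Thus \(t_-<t_\star<t_+\) are the times at which \(2x-1\) equals
\(q_s\), \(0\), and \(-q_s\), respectively.

\begin{theorem}[{Amir \cite[Theorem~12.4]{amir}}]
\label{thm:main}
Let \(b^2<2\eps<a^2+b^2\) and \(0<\kappa_s<\kappa_f\).
\begin{enumerate}[label=(\roman*)]
\item The memorization time is bounded independently of \(\kappa_s\),
with
\[
    \tmem(\eps)\leq\frac1{2\kappa_f}\log\frac{a^2}{2\eps-b^2}.
\]
\item Each \(z\in\ZE\) has a unique crossing time, and it belongs to
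\([t_-,t_+]\). The function \(A_\mu\) is continuous and nondecreasing,
vanishes on \([0,t_-]\), and equals \(1\) on \([t_+,\infty)\).
\item One has
\[
    w_s:=t_+-t_-
    =\frac1{\kappa_s}\log\frac{1+q_s}{1-q_s}
    \sim\frac1{2\kappa_s}
    \exp\left(-\frac{\kappa_f\log2}{2\kappa_s}\right)
    \longrightarrow0.
\]
\item For each \(0<\delta<1\),
\[
    \tgrok(\eps,\delta)=\frac{\log2}{\kappa_s}+o(1),
    \qquad
    \tgrok(\eps,\delta)-\tmem(\eps)\longrightarrow+\infty.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By \eqref{eq:loss}, \(2\Loss_S(t)\leq a^2e^{-2\kappa_ft}+b^2\).
This bound equals \(2\eps\) at the stated time, which is positive.

(ii) The function \(f_z\) is continuous and convex on \([0,1]\), and
its endpoint values \(z\) and \(\frac14-z\) have opposite signs. Hence
it has a zero \(x_z\in(0,1)\). There is no second zero, since by
convexity \(f_z\) is negative strictly between any zero and the
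endpoint at which it is negative. So \(f_z\) has the sign of \(z\) for
\(x<x_z\) and the opposite sign for \(x>x_z\), and \(z\) has the unique
crossing time \(\tau(z)=-\kappa_s^{-1}\log x_z\).

The equation \(f_z(x_z)=0\) reads
\begin{equation}
\label{eq:zero}
    2x_z-1=\frac{x_z^{\,r}}{4z}.
\end{equation}
As \(|z|\geq1\), its right side is at most \(\frac14\), whence
\(x_z\leq\frac58<2^{-1/2}\). Inserting this in the right side gives
\(|2x_z-1|<q_s\), that is, \(t_-<\tau(z)<t_+\).

Equation \eqref{eq:zero} also determines \(z\) from \(x_z\), so each
set \(\{\tau=t\}\) has at most one point and is \(\mu\)-null.
Therefore \(A_\mu(t)=\mu\{m(t,\cdot)>0\}=\mu\{\tau<t\}\) is the
distribution function of a law without atoms on \((t_-,t_+)\), which
proves (ii).

(iii) The formula for \(w_s\) comes from the definition of \(t_\pm\).
Since \(q_s\to0\), it gives
\[
    w_s\sim\frac{2q_s}{\kappa_s}
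    =\frac{2^{-r/2}}{2\kappa_s}
    =\frac{r\,2^{-r/2}}{2\kappa_f}\longrightarrow0.
\]

(iv) Since \(t_\star\to\infty\), (i) gives
\(t_\star-\tmem(\eps)\to\infty\). Once \(\tmem(\eps)\leq t_\star\),
(ii) places \(\tgrok(\eps,\delta)\) in \([t_-,t_+]\), and so
\(|\tgrok(\eps,\delta)-t_\star|\leq w_s\to0\).
\end{proof}

\begin{remark}
For \(0<z<r/8\), the margin initially decreases, because
\(\partial_tm(0,z)=2\kappa_sz-\kappa_f/4<0\). Monotonicity in time is
therefore unavailable for the positive class, and the margin of the
negative class is concave in \(x\). It is the use of the score, before
multiplication by the label, that lets one argument serve for both.
Only \(|z|\geq1\) and the absence of atoms were used, so the theorem
holds for every atomless Borel probability measure on
\(\{|z|\geq1\}\).
\end{remark}

\begin{remark}
Passing between exponential sums and sums of real powers is a classical
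device for counting zeros, associated with the rule of signs of
Descartes and Laguerre; see \cite{jameson}. Here convexity makes that
rule unnecessary. The idea of first excluding the times before
\(t_\star/2\), and then bounding the fast mode by \(q_s\), is Amir's.
Because uniqueness is established first, we need this estimate only at
the point \(x_z\).
\end{remark}

\subsection{Population risk}

With the target \(f^\star(z)=z\), the squared population risk is
\[
    \Risk_\mu(t)=\frac12\int_{\ZE}\bigl(F(w(t),z)-z\bigr)^2\dd\mu(z).
\]
The following computation is essentially that of \cite{amir}. We
include it for completeness.

\begin{corollary}[{Amir \cite[Corollary~12.5]{amir}}]
\label{cor:risk}
The risk is the strictly decreasing analytic function
\[
    \Risk_\mu(t)=\frac{14}3e^{-2\kappa_st}+\frac1{32}e^{-2\kappa_ft}.
\]
It satisfies \(\Risk_\mu(t_\star)=\frac76+\frac1{32}4^{-r}\) and
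\(\Risk_\mu(t_-)-\Risk_\mu(t_+)\to0\).
\end{corollary}

\begin{proof}
By \eqref{eq:score}, the residual is \(\frac14x^r-2zx\). Under \(\mu\),
the variable \(z\) has mean \(0\) and second moment \(\frac73\). This
gives the formula, and \(x=\frac12\) gives the value at \(t_\star\).
Finally, \(|\Risk_\mu'|\leq2\kappa_f\Risk_\mu\leq10\kappa_f\), so the
risk changes by at most \(10\kappa_fw_s\to0\) on \([t_-,t_+]\).
\end{proof}

\section{The width and shape of the transition}
\label{sec:profile}

The proof of Amir's result is complete, and we turn to a refinement. The
interval \([t_-,t_+]\) contains the crossing times, but they fill only
a small part of it. A further use of \eqref{eq:zero} locates each of
them on the scale
\[
    \sigma_s=\frac{2^{-r}}{4\kappa_s}.
\]

\begin{proposition}[Limiting profile]
\label{prop:profile}
Uniformly in \(z\in\ZE\), one has
\begin{equation}
\label{eq:limit}
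    \frac{\tau(z)-t_\star}{\sigma_s}\longrightarrow-\frac1z.
\end{equation}
Consequently,
\[
    \sup_{\ZE}\tau-\inf_{\ZE}\tau\sim2\sigma_s\sim2^{-r/2}w_s,
\]
and \(A_\mu(t_\star+\sigma_sv)\) converges to
\(\Psi(v)=\mu\{z:-1/z\leq v\}\) for every \(v\in\R\).
\end{proposition}

\begin{proof}
Put \(\eta=2x_z-1\), so that
\(\tau(z)-t_\star=-\kappa_s^{-1}\log(1+\eta)\). Equation
\eqref{eq:zero} becomes \(\eta=\kappa_s\sigma_s(1+\eta)^r/z\). In
particular \(\eta\neq0\), and
\[
    \frac{\tau(z)-t_\star}{\sigma_s}
    =-\frac1z\,(1+\eta)^r\,\frac{\log(1+\eta)}{\eta}.
\]
Since \(x_z\leq\frac58\), \eqref{eq:zero} gives
\(r|\eta|\leq r(5/8)^r\to0\). The last two factors therefore tend to
\(1\) uniformly in \(z\), which proves \eqref{eq:limit}.

The extreme values of \(-1/z\) on \(\ZE\) are \(\pm1\). Together with
Theorem~\ref{thm:main}(iii), this gives the assertion about the width.
If \(e_s\) is the supremum over \(z\) of the absolute error in
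\eqref{eq:limit}, then
\[
    \Psi(v-e_s)\leq A_\mu(t_\star+\sigma_sv)\leq\Psi(v+e_s)
\]
as soon as \(t_\star+\sigma_sv\geq0\). The law of \(-1/z\) has no
atoms, so \(\Psi\) is continuous and the last assertion follows.
\end{proof}

\begin{remark}
The function \(\Psi\) rises from \(0\) to \(\frac12\) on
\([-1,-\frac12]\), is constant on \([-\frac12,\frac12]\), and rises to
\(1\) on \([\frac12,1]\). On the scale \(\sigma_s\), the transition
thus has two stages separated by a plateau. The positive class is
learned in the first and the negative class in the second.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

Problem~\ref{prob:main} amounts to intersecting the convex curve
\(x\mapsto x^r/4\) with the lines \(x\mapsto z(2x-1)\). Each line meets
the curve once over \([0,1]\). All the lines pass through the point
\((\frac12,0)\), which lies just below the curve when \(r\) is large.
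The intersections are therefore distinct and exponentially close to one
another, and this accounts for both the continuity and the abruptness
of the rise in accuracy.

\subsection{Further questions}

The score remains convex in \(x\) if further fast modes are added with
nonnegative coefficients. When the coefficients have both signs,
convexity can fail. One may ask which conditions on such a readout
still ensure that the accuracy is monotone, and whether a comparable
change of time is available when the kernel evolves.

\appendix

\section{Notation}

The symbols shared with \cite{amir} keep the meaning they have in
Section~12 of that paper. The principal additional ones are listed
below.

\begin{center}
\small
\begin{tabular}{@{}ll@{}}
\toprule
Symbol & Meaning\\
\midrule
\(x\) & Normalized residual \(e^{-\kappa_st}\) of the slow mode\\
\(r\) & Ratio \(\kappa_f/\kappa_s\) of the learning rates\\
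\(f_z\), \(x_z\) & Score of \(z\) as a function of \(x\), and its zero
in \((0,1)\)\\
\(\sigma_s\), \(\Psi\) & Time scale and limiting profile of the
transition\\
\bottomrule
\end{tabular}
\end{center}

\end{document}
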